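\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bx}{\bar{\mathbf{x}}}
\newcommand{\bu}{\bar{\mathbf{u}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Optimal Competitive Ratio in Online Resource Allocation with Polynomial Procurement Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller allocates divisible resources to customers who arrive one at a time, and pays a convex cost for the total amount allocated. Ray, Sadeghi, Ratliff and Fazel proved that if this cost is a possibly non-separable polynomial of degree $\tau\geq 2$ with positive coefficients, then a greedy algorithm run on a rescaled cost has competitive ratio $\tau^{-\tau/(\tau-1)}$. We give a short proof of their theorem that uses no dual program, no induction on the number of terms, and no optimization over the scaling parameter. Each greedy decision is compared with a scaled-down optimal decision, and what remains is the fact that an exponential lies below its chord. The proof covers every real $\tau>1$ and also gives their bound for general surrogate functions.
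\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a seller with $D$ types of resources and a sequence of $T$ customers. Customer $t$ offers a concave payment $v_t(\vec{x}_t)$ for a bundle $\vec{x}_t\in[0,1]^D$. Supplying a total of $\vec{u}\in\R_+^D$ costs the seller $f(\vec{u})$, where the convex function $f$ is known in advance. With hindsight, the seller would solve the \textit{offline} problem
\begin{equation}
\label{eq:primal}
\begin{array}{ll}
\text{maximize} & \sum_{t=1}^T v_t(\vec{x}_t)-f\big(\sum_{t=1}^T\vec{x}_t\big)\\[2pt]
\text{subject to} & \vec{x}_t\in[0,1]^D,\quad t=1,\dots,T.
\end{array}
\tag{P}
\end{equation}
In the \textit{online} problem, $\vec{x}_t$ must be fixed before $v_{t+1},\dots,v_T$ are seen.

Blum et al.\ \cite{BGMS11} introduced online allocation with \textit{separable} production costs, and Huang and Kim \cite{HK19} found the optimal competitive ratio for power costs. Chan, Huang and Kang \cite{CHK15} obtained a ratio of order $1/\tau$ for \textit{non-separable} convex polynomials of degree $\tau$ with positive coefficients. Ray, Sadeghi, Ratliff and Fazel \cite{RSRF20} sharpened this to $\tau^{-\tau/(\tau-1)}$ for $\tau\geq2$. Their algorithm is greedy with respect to the surrogate cost $f(\rho\vec{u})/\rho$, where $\rho=\tau^{1/(\tau-1)}$. No online algorithm does better, even for $f(u)=u^\tau$ \cite[Corollary 4 and Theorem 9]{HK19}.\footnote{Statement numbers and comparisons refer to the arXiv versions of \cite{HK19} and \cite{RSRF20}.}

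\subsection{Contributions}
The algorithm and its guarantee are due to \cite{RSRF20}. Our contribution is a simpler, self-contained proof in two steps.
\begin{itemize}
\item We bound the competitive ratio for a general surrogate by comparing each online bundle with a fixed fraction of the corresponding offline bundle. This is Theorem \ref{thm:general}, which implies Theorem 1 of \cite{RSRF20}.
\item We derive the polynomial guarantee from the inequality $\rho^s\leq 1+s$ on $[0,\tau-1]$, applied to all monomials at once. This is Theorem \ref{thm:polynomial}, which contains Theorem 2 of \cite{RSRF20}.
\end{itemize}

\subsection{Organization}
Sections \ref{sec:preliminaries} and \ref{sec:problem} fix the notation, the model and the algorithm. Sections \ref{sec:analysis} and \ref{sec:surrogate} give the two steps of the proof, and Section \ref{sec:related} discusses earlier work.

\section{Preliminaries}
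\label{sec:preliminaries}

Vectors are set in boldface, and $\vec{u}\succeq\vec{w}$ means that $u_i\geq w_i$ for every $i$. Derivatives on the boundary of $\R_+^D$ are one-sided. A differentiable convex function $h$ lies above its tangents:
\begin{equation}
\label{eq:tangent}
h(\vec{y})\geq h(\vec{w})+\nabla h(\vec{w})^\top(\vec{y}-\vec{w}).
\end{equation}
A monomial is a function $g(\vec{w})=\prod_i w_i^{d_i}$ with real exponents $d_i\geq0$, where $0^0=1$. Its degree is $d=\sum_i d_i$, and $g(r\vec{w})=r^dg(\vec{w})$ for $r>0$. If $g$ is differentiable, then differentiating at $r=1$ gives Euler's identity,
\begin{equation}
\label{eq:euler}
\nabla g(\vec{w})^\top\vec{w}=d\,g(\vec{w}).
\end{equation}

\section{Problem Statement}
\label{sec:problem}

We keep only the following parts of the assumptions in \cite{RSRF20}. In particular, payments need not be differentiable or increasing.

\begin{assumption}
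\label{assump:v}
Each $v_t:[0,1]^D\to\R$ is concave and continuous, with $v_t(\vec{0})=0$.
\end{assumption}

The next assumption concerns both the true cost $f$ and the surrogate cost $f_s$ given to the algorithm.

\begin{assumption}
\label{assump:f}
For $h=f$ and $h=f_s$, the function $h:\R_+^D\to\R_+$ has these properties:
\begin{enumerate}
\item $h$ is convex and differentiable, with $h(\vec{0})=0$.
\item $\nabla h(\vec{u})\succeq\nabla h(\vec{w})$ whenever $\vec{u}\succeq\vec{w}$.
\end{enumerate}
\end{assumption}

\subsection{Performance Metric}
Let $\vec{x}_1^\star,\dots,\vec{x}_T^\star$ solve \eqref{eq:primal}, with value $P^\star$. Write $\bx_t$ for the online decisions and $\bu_t=\bx_1+\dots+\bx_t$ for their running total, with $\bu_0=\vec{0}$. The online profit, measured with the true cost, is
\[
P^s=\sum_{t=1}^T v_t(\bx_t)-f(\bu_T).
\]

\begin{definition}[Competitive Ratio]
An algorithm has competitive ratio at least $c$ if $P^s\geq cP^\star$ for every sequence $v_1,\dots,v_T$ satisfying Assumption \ref{assump:v}.
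\end{definition}

\subsection{Greedy Algorithm}
On receiving $v_t$, the \textit{greedy algorithm with surrogate $f_s$} allocates
\begin{equation}
\label{eq:greedy}
\bx_t\in\operatorname*{arg\,max}_{\vec{x}\in[0,1]^D}\ \big(v_t(\vec{x})-f_s(\bu_{t-1}+\vec{x})\big),
\tag{M}
\end{equation}
with ties broken arbitrarily. Algorithm 1 of \cite{RSRF20} is this rule, rewritten as a saddle-point problem by expressing $v_t$ and $f_s$ through their conjugates. Minimizing out the auxiliary variables returns the objective in \eqref{eq:greedy}, so the bundle in any saddle point satisfies \eqref{eq:greedy}.

\section{Competitive Ratio Analysis for the Greedy Algorithm}
\label{sec:analysis}

We first reduce the competitive ratio to an inequality between the two cost functions.

\begin{theorem}
\label{thm:general}
Let $f$ and $f_s$ satisfy Assumption \ref{assump:f}, and let $\alpha\geq1$ be such that
\begin{equation}
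\label{eq:condition}
\alpha\big(f_s(\vec{u})-f(\vec{u})\big)\geq\nabla f_s(\vec{u})^\top\vec{y}-f(\vec{y})
\qquad\text{for all }\vec{u},\vec{y}\in[0,T]^D.
\end{equation}
Then the greedy algorithm with surrogate $f_s$ has competitive ratio at least $1/\alpha$.
\end{theorem}

\begin{proof}
Put $\lam_t=\nabla f_s(\bu_t)$, and consider moving from $\bx_t$ toward the feasible bundle $\vec{x}_t^\star/\alpha$, in the direction $\vec{d}=\vec{x}_t^\star/\alpha-\bx_t$. For $0<\epsilon\leq1$, concavity of $v_t$ and then \eqref{eq:greedy} give
\[
v_t(\vec{x}_t^\star/\alpha)-v_t(\bx_t)
\leq\frac{v_t(\bx_t+\epsilon\vec{d})-v_t(\bx_t)}{\epsilon}
\leq\frac{f_s(\bu_t+\epsilon\vec{d})-f_s(\bu_t)}{\epsilon}
\ \xrightarrow[\epsilon\to0]{}\ \lam_t^\top\vec{d}.
\]
Therefore
\begin{align*}
v_t(\bx_t)-f_s(\bu_t)+f_s(\bu_{t-1})
&\overset{\text{(a)}}{\geq} v_t(\bx_t)-\lam_t^\top\bx_t\\
&\overset{\text{(b)}}{\geq} v_t(\vec{x}_t^\star/\alpha)-\lam_t^\top\vec{x}_t^\star/\alpha\\
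&\overset{\text{(c)}}{\geq} \big(v_t(\vec{x}_t^\star)-\lam_T^\top\vec{x}_t^\star\big)/\alpha.
\end{align*}
Here (a) is \eqref{eq:tangent} for $f_s$ at $\bu_t$, and (b) is the preceding display. Step (c) uses concavity with $v_t(\vec{0})=0$, together with $\lam_t\preceq\lam_T$, which holds because $\bu_t\preceq\bu_T$. Summing over $t$ and writing $\vec{y}=\sum_t\vec{x}_t^\star$, we obtain
\begin{equation}
\label{eq:sum}
\alpha\Big(\sum_{t=1}^T v_t(\bx_t)-f_s(\bu_T)\Big)\geq\sum_{t=1}^T v_t(\vec{x}_t^\star)-\lam_T^\top\vec{y}.
\end{equation}
Adding \eqref{eq:condition} with $\vec{u}=\bu_T$ gives $\alpha P^s\geq P^\star$.
\end{proof}

\paragraph{Comparison to \cite{RSRF20}.}
This paragraph is not needed for Section \ref{sec:surrogate}. Theorem 1 of \cite{RSRF20} assumes $f_s\geq f$ on $[0,T]^D$ and states the ratio as $1/\alpha_{f,f_s}$, where
\[
\alpha_{f,f_s}=\sup_{\vec{u}\in[0,T]^D}\frac{f^*(\nabla f_s(\vec{u}))}{f_s(\vec{u})-f(\vec{u})},
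\qquad
f^*(\lam)=\sup_{\vec{y}\succeq\vec{0}}\big(\lam^\top\vec{y}-f(\vec{y})\big).
\]
We read $0/0$ as $1$ and $c/0$ as $\infty$ for $c>0$. Since $\nabla f_s(\vec{u})^\top\vec{u}\geq f_s(\vec{u})$ by \eqref{eq:tangent}, the choice $\vec{y}=\vec{u}$ shows that $\alpha_{f,f_s}\geq1$. If $\alpha_{f,f_s}$ is finite, it satisfies \eqref{eq:condition} by definition, so their theorem follows. If it is infinite, the claim is just $P^s\geq0$. This follows from $f_s\geq f$ and \eqref{eq:sum}, whose derivation remains valid with $\vec{0}$ in place of each $\vec{x}_t^\star$.

\section{The Surrogate Function for Polynomial Costs}
\label{sec:surrogate}

We now check \eqref{eq:condition} for the surrogate $f_s(\vec{u})=f(\rho\vec{u})/\rho$. The value $\rho=\tau^{1/(\tau-1)}$ is the base for which the exponential $\rho^s$ meets the line $1+s$ at $s=\tau-1$.

\begin{lemma}
\label{lemma:chord}
If $\tau>1$ and $\rho=\tau^{1/(\tau-1)}$, then $\rho^s\leq1+s$ for $0\leq s\leq\tau-1$.
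\end{lemma}

\begin{proof}
The left side is convex in $s$, the right side is affine, and they agree at both endpoints.
\end{proof}

\begin{theorem}
\label{thm:polynomial}
Let $f=\sum_{k=1}^K c_kg_k$ be convex on $\R_+^D$ with $f(\vec{0})=0$, where $c_k>0$ and $g_k(\vec{u})=\prod_{i=1}^D u_i^{\tau_{ki}}$ has real exponents $\tau_{ki}\geq0$ and degree $\tau_k$. Suppose that $\tau=\max_k\tau_k>1$, and set $\rho=\tau^{1/(\tau-1)}$. Then the greedy algorithm with surrogate $f_s(\vec{u})=f(\rho\vec{u})/\rho$ has competitive ratio at least $\rho^{-\tau}=\tau^{-\tau/(\tau-1)}$.
\end{theorem}

\begin{proof}
No exponent $\tau_{ki}$ lies in $(0,1)$. Otherwise, with the other coordinates set to $1$, the function $f$ would have slope $+\infty$ at $u_i=0$, contradicting convexity. The partial derivatives of $f$ are therefore continuous and nondecreasing in every coordinate, so $f$ and $f_s$ satisfy Assumption \ref{assump:f}. As $f$ has no constant term, we also have $1\leq\tau_k\leq\tau$ for every $k$.

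Take $\vec{u},\vec{y}\in\R_+^D$ and put $\vec{w}=\rho\vec{u}$. Then
\begin{align*}
\rho^\tau\big(f_s(\vec{u})-f(\vec{u})\big)
&\overset{\text{(a)}}{=}\sum_{k=1}^K\big(\tau-\rho^{\tau-\tau_k}\big)\,c_kg_k(\vec{w})
\overset{\text{(b)}}{\geq}\sum_{k=1}^K(\tau_k-1)\,c_kg_k(\vec{w})\\
&\overset{\text{(c)}}{=}\nabla f(\vec{w})^\top\vec{w}-f(\vec{w})
\overset{\text{(d)}}{\geq}\nabla f(\vec{w})^\top\vec{y}-f(\vec{y}).
\end{align*}
Step (a) uses $\rho^{\tau-1}=\tau$ and $g_k(\vec{u})=\rho^{-\tau_k}g_k(\vec{w})$. Step (b) is Lemma \ref{lemma:chord} with $s=\tau-\tau_k$, step (c) is \eqref{eq:euler}, and step (d) is \eqref{eq:tangent}. Since $\nabla f(\vec{w})=\nabla f_s(\vec{u})$, this is \eqref{eq:condition} with $\alpha=\rho^\tau>1$, and Theorem \ref{thm:general} applies.
\end{proof}

For example, the cost $f(\vec{u})=u_1^4+(u_1+u_2)^2$ studied in \cite{RSRF20} has $\tau=4$ and $\rho=4^{1/3}$. Step (b) is an equality for the quartic term and reads $4^{2/3}\leq3$ for the quadratic terms. The resulting ratio is $4^{-4/3}\approx0.1575$.

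\paragraph{Comparison to \cite{RSRF20}.}
The original proof derives the Fenchel dual of \eqref{eq:primal}, shows separately that the surrogate profit is nonnegative, and bounds the duality gap. It then estimates the quotient $\alpha_{f,f_s}$ by induction on $K$, deleting a monomial of lowest degree at each step. One calculus lemma justifies the deletion, and another minimizes the resulting bound over $\rho$.

In our proof, comparison with $\vec{x}_t^\star/\alpha$ replaces both the dual program and the nonnegativity lemma. Fixing $\rho$ first and evaluating every monomial at $\rho\vec{u}$ replaces the induction and both calculus lemmas by Lemma \ref{lemma:chord}. That lemma is a form of Bernoulli's inequality, and after rearrangement it is also a special case of Lemma 3 in \cite{RSRF20}. The original induction divides by $g_K(\vec{u})$ and by $\rho^{\tau_K-1}-1$. We do not, so vanishing monomials and linear terms need no separate treatment.

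\section{Related Work}
\label{sec:related}

\paragraph{Online Allocation with Production Costs.}
In one dimension, condition \eqref{eq:condition} is inequality (1) of Huang and Kim \cite{HK19} with no additive loss, and they trace that inequality to the structural lemma of Blum et al.\ \cite{BGMS11}. The non-separable form used here is from \cite{RSRF20}. Pricing at the marginal cost of a multiple of the current demand appears in \cite{BGMS11,HK19}, and was extended to non-separable costs in \cite{CHK15}. More recently, Sang, Sun and Tan \cite{SST26} used a dynamical system to characterize a family of optimal pricing rules for a class of costs that includes univariate polynomials. Their model is separable. We know of no proof of the sharp ratio for non-separable polynomials other than that of \cite{RSRF20}.

\paragraph{Analyses without a Dual Program.}
The ingredients of our proof of Theorem \ref{thm:general} are familiar. The vectors $\lam_t$ are the dual prices of \cite{RSRF20}, used directly. Accounting separately for the customers and the seller is common in posted pricing, and Eden et al.\ \cite{EFFS18} use it to analyze online matching. Summing one deviation inequality per participant is the pattern of Roughgarden's smoothness arguments \cite{Rou15}, where it is also standard to treat polynomial costs one monomial at a time. Scaling down an allocation is a known device for convex costs; see, e.g., \cite{Mol20}. For the different problem of minimizing separable power costs, Li, Li and Nagarajan \cite{LLN26} recently replaced a dual-fitting argument by a direct analysis of the greedy algorithm.

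\section{Conclusion \& Future Directions}
The ratio $\tau^{-\tau/(\tau-1)}$ follows from one comparison per customer and one chord inequality. The algorithm enters only through \eqref{eq:sum}, and the polynomial form of the cost is used only to check the hypotheses of Theorem \ref{thm:general}. It would be interesting to find other non-separable families for which an optimal surrogate can be verified as directly.

\end{document}
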